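# Inclusion of Bayesian Networks with Hidden Variables: a Criterion and a Meek Theorem for Monotone Networks with a Common Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when every distribution generated by a Bayesian network $L$ can be generated by a network $K$, if both may have hidden variables. Inequality constraints then matter as well as independence statements. We give a necessary and sufficient graphical criterion, checkable in polynomial time, under two assumptions. First, $K$ is *monotone*, as it is whenever each observed node has at most one hidden parent. Second, either the networks share a causal ordering, or the parent sets inside each district of $K$ are nested, in which case $L$ is arbitrary. For monotone $K$ and a shared ordering we also prove an analogue of Meek's conjecture with four elementary operations. A six-node example shows that the second assumption cannot simply be omitted.

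## 1 Introduction

To search among Bayesian networks one needs to know when one model contains another. Kočka, Bouckaert and Studený (2001) sought two kinds of answer: graphical conditions, based on dependence complexes, and sequences of elementary operations, as conjectured by Meek. Chickering (2002) proved Meek's conjecture.

With hidden variables much less is known. The models obey equality constraints other than independence statements (Tian and Pearl 2002), and also inequalities (Pearl 1995). Evans (2016) and Henson, Lal and Pusey (2014) found operations that preserve the model. Evans (2023) showed that the models without inequality constraints are those of ordinary DAGs, and lists equivalence in general as open. Sachs et al. (2026) compute all constraints of certain models for fixed state spaces by polyhedral methods.

The closest work is that of Ansanelli, Wolfe and Spekkens (2025). For networks with a common causal ordering, they determine the inclusion order completely for three observed nodes and partly for four. In another direction, Wood and Spekkens (2015) and Pearl and Cavalcanti (2021) showed that a network whose graph implies the independence statements of a Bell experiment also obeys its inequalities.

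We obtain both kinds of answer for any number of nodes, when the larger network is monotone. This class contains all DAGs and the instrumental, front-door, Verma, Bell and triangle networks. Theorem 5.1 gives the criterion, assuming a common ordering or nested parent sets. Theorem 6.1 gives a complete set of operations, assuming a common ordering. In both, the hidden structure of the smaller network is unrestricted. Theorem 5.2 shows where the Wood–Spekkens phenomenon ends: a tree can obey all instrumental-type inequalities of a network and still lie outside its model.

Sections 2 and 3 introduce the concepts. Section 4 constructs the distributions that refute inclusion. Sections 5 and 6 contain the main results.

## 2 Basic concepts

### 2.1 Graphical concepts

A *network* over a finite set $N$ is a DAG whose node set contains $N$. The nodes of $N$ are *observed* and the others are *hidden*. We write $op_G(v)$ and $hp_G(v)$ for the observed and hidden parents of $v$ in $G$, and $pa_G(v)$ for their union.

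A network is *normal* if hidden nodes have no parents and every observed node has a hidden parent. Every network can be made normal without changing its model or the ancestral relations in $N$: apply the reduction of Evans (2016), then add private hidden parents where needed. **The network $K$ is always assumed normal.**

The *districts* of $K$ are the classes of the equivalence relation on $N$ generated by sharing a hidden parent. We call $K$

- *monotone* if $hp_K(u)\subseteq hp_K(v)$ for every arrow $u\to v$ inside a district;
- *nested* if, for each district $D$, the sets $op_K(v)\cap D$, $v\in D$, are linearly ordered by inclusion.

*Quasi-Markovian* networks, in which each observed node has exactly one hidden parent, are monotone. Networks with no arrow inside a district are monotone and nested. Networks whose districts have at most two nodes are nested.

Fix a causal ordering $v_1,\dots,v_n$ of $N$ for $K$, and put $A_j=\{v_1,\dots,v_j\}$. The ordering is *common* to $K$ and $L$ if no observed node is an ancestor in $L$ of an earlier one. The pair $(K,L)$ is *regular* if $K$ is monotone, and either the ordering is common or $K$ is nested.

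### 2.2 Induced models

The *model* $\mathcal M(G)$ consists of the marginals on $N$ of all distributions that factorize according to $G$. All finite state spaces are allowed, for observed and hidden nodes alike. *Inclusion* means $\mathcal M(L)\subseteq\mathcal M(K)$. Without hidden nodes this is the relation $\mathcal I(K)\subseteq\mathcal I(L)$ of Kočka et al. (2001).

The noise of an observed node can be stored in a hidden parent. Thus $P\in\mathcal M(K)$ iff $P$ is the law of the solution of equations
$$X_v=f_v(X_{op_K(v)},U_{hp_K(v)})$$
with independent hidden variables $U_h$. For any distribution $P$, a district $D$ and a configuration $y$ with $P(y)>0$, put
$$Q_D(y)=\prod_{v_j\in D}P(y_{v_j}\mid y_{A_{j-1}}).$$
The next lemma is due to Tian and Pearl (2002).

LEMMA 2.1 If $P$ is generated by the equations above, then $Q_D(y)$ is the probability that all the events $E_v=\{f_v(y_{op_K(v)},U_{hp_K(v)})=y_v\}$, $v\in D$, occur.

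**Proof:** The event $X_{A_j}=y_{A_j}$ equals $E_{v_1}\cap\dots\cap E_{v_j}$. Events from different districts are independent. Hence the factor for $v_j$ is the probability of $E_{v_j}$ given the earlier events of its own district, and the product telescopes. □

In particular, every $P\in\mathcal M(K)$ obeys the *two-point inequalities*
$$Q_D(y)+Q_D(y')\le 1,$$
where $y,y'$ have positive probability, agree on $op_K(v)$ and differ at $v$, for some $v\in D$. These are the simplest relatives of the instrumental inequality of Pearl (1995).

## 3 Specific concepts

### 3.1 Unfolding

Let $V$ be the node set of $L$. Put $fa(c)=\{c\}\cup pa_L(c)$, and let $W_j$ be the set of ancestors of $A_j$ in $L$, including $A_j$. Take the subgraph of $L$ induced by $W_j$ and delete all arrows with tail in $A_{j-1}$. Let $C_j$ be the connected component of $v_j$ in the result, and put $B_j=C_j\setminus A_j$.

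OBSERVATION 3.1

1. $W_j\setminus W_{j-1}\subseteq C_j$.
2. A node $c\in W_j$ lies in $C_j$ iff $fa(c)$ meets $B_j\cup\{v_j\}$. In that case $fa(c)\subseteq B_j\cup A_j$.
3. Let $P=\prod_c p_c$ factorize according to $L$. Given $X_{A_{j-1}}$, the variables in $B_j\cup\{v_j\}$ are independent of the other variables in $W_j$, and their law is proportional to $\prod_{c\in C_j}p_c$.

Indeed, a node of $W_j\setminus W_{j-1}$ has a directed path to $v_j$ avoiding $A_{j-1}$. Part 2 follows from the definition of $C_j$. It implies part 3, because the marginal on $W_j$ is $\prod_{c\in W_j}p_c$.

For a district $D$ of $K$ we build the *unfolding* $L^D$, a graph with arrows and lines. Its nodes are copies of nodes of $L$. The most recent copy of a node is called *current*. Perform the following steps for $j=1,\dots,n$.

- **Inner step** ($v_j\in D$). Create a copy of each node of $W_j\setminus W_{j-1}$, in a causal ordering for $L$. Draw arrows to it from the current copies of its parents.
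- **Outer step** ($v_j\notin D$). Create a parentless copy of $v_j$, and a copy of each node of $B_j$. The latter copies form a *block*. For each $c\in C_j$, join the new copies of $fa(c)\cap B_j$ pairwise by lines, and draw arrows to them from the current copies of $fa(c)\cap A_j$.

No copy of $v_j$ is created after step $j$. We identify $v_j$ with its last copy.

A *descending path* follows lines, and arrows in their own direction. It may consist of one node. Its last node is *reachable* from its first. A *leak* is a descending path from a node of $N\setminus D$ to a node $v\in D$ that contains no node of $op_K(v)$. Leaks play the part that dependence complexes play for DAGs.

For example, let $K$ have arrows $1\to2\to3\to4$ and $1\to3$, with districts $\{1\}$, $\{3\}$ and $D=\{2,4\}$. It implies no independence statement. Let $L$ be $1\to2\leftarrow g\to3\leftarrow h\to4$, with $g,h$ hidden. Step 3 creates a block $\{g',h'\}$, and $1\to g'-h'\to4$ is a leak.

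### 3.2 Simulators

Let $P=\prod_c p_c$ factorize according to $L$. The *simulator* of $D$ assigns values to the copies as they are created.

- At an inner step it draws each new copy from its kernel $p_c$, given the current values of the parents. It then outputs the value of $v_j$.
- At an outer step it reads the value of $v_j$ as input. It then draws the block afresh from $P(x_{B_j}\mid x_{A_j})$.

Undefined conditional distributions may be chosen arbitrarily.

LEMMA 3.1 Run the simulators of all districts with independent randomness, each reading the outputs of the others. Then the outputs have the law of $X_N$ under $P$. Moreover, if $P(y)>0$, the simulator of $D$ with inputs $y_{N\setminus D}$ outputs $y_D$ with probability $Q_D(y)$.

**Proof:** We prove two claims by induction on $j$. The first $j$ outputs have law $P(x_{A_j})$. Given these outputs, the current values in different simulators are independent, each with law $P(x_{W_j}\mid x_{A_j})$.

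At step $j$, the simulator whose district contains $v_j$ extends its sample from $W_{j-1}$ to $W_j$ by the correct kernels. Its output therefore has the correct conditional law, and so does its sample given that output. Given the earlier outputs, both are independent of the other simulators.

Every other simulator keeps its values on $W_j\setminus(B_j\cup A_j)$. By Observation 3.1, their required law is unchanged by conditioning on $x_{v_j}$, and they are conditionally independent of $X_{B_j}$. Drawing the block afresh thus restores both claims.

The simulators form a network with one hidden variable for each district. The last assertion is Lemma 2.1 for that network. □

## 4 Distributions carried by descending paths

Different copies of a node are governed by the same kernel. Nevertheless, we can make them behave as if their parameters were unrelated. Each outer step will read an input so improbable that it overturns the previous explanation of the observations.

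LEMMA 4.1 Let $s$ be a node of $L^D$. Let $\rho\ni s$ be a set of nodes, each reachable from $s$ by a descending path within $\rho$. There are configurations $y^0,y^1$ of $N$ that differ exactly on $\rho\cap N$, and distributions $P_\varepsilon\in\mathcal M(L)$ giving both positive probability, such that for $b=0,1$
$$\lim_{\varepsilon\to0}Q_D(y^b)=\begin{cases}1&\text{if } s\in N\setminus D,\\ 1/2&\text{otherwise.}\end{cases}$$
Each variable needs at most $2n+1$ states.

**Proof:** The states of a node are a symbol $*$ and the pairs $(t,b)$, where $t$ is one of its copies and $b\in\{0,1\}$. The *$b$-value* of a copy $t$ is $(t,b)$ if $t\in\rho$, and $(t,0)$ otherwise. Let $\sigma_j^b$ assign to each node of $W_j$ the $b$-value of its copy current after step $j$. Let $y^b$ be the restriction of $\sigma_n^b$ to $N$.

*The kernels.* A configuration of $fa(c)$ is *listed* if it is a restriction of some $\sigma_j^b$ with $c\in W_j$. Its *date* is the step at which the newest copy named in it was created. All copies it names are current after that step. If the date is an inner step $j$, then $c\in W_j\setminus W_{j-1}$, since $W_{j-1}$ is closed under taking parents.

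Put $w_j=(|V|+1)^j$. Let $p_c$ equal $\varepsilon^{w_j}$ on each listed configuration with outer date $j$. For each configuration of the parents, divide the remaining probability equally among its listed extensions with inner date. If there are none, give it to $*$.

For small $\varepsilon$ these are kernels. They are positive on all listed configurations, so $P_\varepsilon(y^b)>0$. A node with a parent equal to $*$ is itself equal to $*$.

Feed the simulator the inputs $y^b_{N\setminus D}$. If $s\notin N\setminus D$, these do not depend on $b$, since nodes of $N\setminus D$ have no incoming arrows or lines. In that case $b$ will instead be the bit drawn at $s$. We show by induction that, with probability tending to one, every copy receives its $b$-value.

*Inner steps.* Suppose the parents of a new copy $t$ have their $b$-values. If $t\notin\rho$, its two values coincide. If $t\in\rho\setminus\{s\}$, one of its parents lies in $\rho$ and reveals $b$. In both cases there is exactly one listed extension with inner date, and its probability tends to one. If $t=s$, there are two, each with probability tending to $1/2$.

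*Outer steps.* Suppose the nodes of $A_j$ have their $b$-values. An assignment to $B_j$ has weight $\prod_{c\in C_j}p_c$. By Observation 3.1, every one of these factors has date $j$ under $\sigma_j^b$. Thus $\sigma_j^b$ has weight $\varepsilon^{|C_j|w_j}$.

Consider any assignment of positive weight. It contains no $*$, since a $*$ would propagate along a directed path to $C_j\cap A_j$. So it uses only listed configurations. None has an inner date later than $j$, because $C_j\subseteq W_j$. If one has a later outer date, the weight is at most $\varepsilon^{w_{j+1}}$, which is negligible. We may therefore assume that all dates are at most $j$.

The configuration of $fa(v_j)$ has date $j$. Let $u\to c$ be an arrow with $u\in B_j\cup\{v_j\}$ and $c\in C_j$. If the configuration of $fa(u)$ or of $fa(c)$ has date $j$, then the state of $u$ names a copy created at step $j$, so both have date $j$. As $C_j$ is connected by such arrows, all dates equal $j$.

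Hence each $fa(c)$, $c\in C_j$, agrees with $\sigma_j^0$ or with $\sigma_j^1$. Copies outside $\rho$ thus have the right value, and copies in $\rho$ that share a family carry the same bit.

If $s$ is not in the block, every copy of $\rho$ in the block is linked through such families to a node of $A_j\cap\rho$. It therefore carries $b$. If $s$ is in the block, all copies of $\rho$ in the block are linked to $s$, and $A_j\cap\rho$ is empty. Exactly two assignments remain, and they have equal weight.

This completes the induction, and shows that a bit drawn at $s$ is asymptotically fair. Lemma 3.1 gives the limits. □

## 5 Conditions for inclusion

The *unfolding conditions* require the following for every district $D$ of $K$.

**(a)** $L^D$ contains no leak.

**(b)** For every node $s$ of $L^D$ outside $N\setminus D$, the nodes of $D$ reachable from $s$ have a common hidden parent in $K$.

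If $K$ is quasi-Markovian, (b) holds automatically.

LEMMA 5.1 Suppose $\mathcal M(L)\subseteq\mathcal M(K)$. Then (a) holds. If $K$ is monotone, (b) holds as well.

**Proof:** Let $\rho$ be the node set of a leak to $v$. The configurations of Lemma 4.1 agree on $op_K(v)$ and differ at $v$, while $Q_D(y^0)+Q_D(y^1)\to2$. This violates a two-point inequality.

Suppose (b) fails at $s$. Apply Lemma 4.1 to the set $\rho$ of all nodes reachable from $s$, and take equations for $P_\varepsilon$ in $K$. Fix the nodes of $N\setminus D$ at their common values in $y^0,y^1$. Let $Y$ be the solution of the equations for $D$. By Lemma 2.1, $Y$ equals each of $y^0_D,y^1_D$ with probability tending to $1/2$.

By monotonicity and induction along the ordering, $Y_v$ depends only on $U_{hp_K(v)}$. Each hidden node fails to be a parent of some node of $\rho\cap D$. So resampling one hidden variable cannot turn $y_D^0$ into $y_D^1$, or conversely.

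Now resample the hidden variables one after another. With probability tending to one, all the resulting solutions lie in $\{y_D^0,y_D^1\}$, and hence are equal. But the first and the last are independent, so they agree with probability tending to $1/2$. This is a contradiction. □

The second part rests on the principle that a shared random bit needs a common ancestor (Steudel and Ay 2015).

For the converse we specify how blocks are drawn. Order each block, and draw its copies one at a time from their conditional distributions. For a copy $t$, let $Y_t$ be the set of copies joined to $t$ by a path of lines containing no copy earlier than $t$. The conditional law of $t$ is obtained by multiplying the factors that meet $Y_t$, summing over $Y_t\setminus\{t\}$ and normalizing. If the sum vanishes, use a fixed distribution.

The other variables in these factors are earlier copies or nodes of $A_j$. Call them the *sources* of $t$. Each source has a descending path to $t$ whose interior nodes come after $t$ in the block. For a copy created at an inner step, the sources are its parents.

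Finally, give each copy outside $N\setminus D$ an independent random *table*, containing one draw for each configuration of its sources. The simulator is then a deterministic function of the tables and its inputs.

LEMMA 5.2 Assume (a), and let $v\in D$. Suppose that in every block the nodes of $op_K(v)$ come first. Then the output at $v$ is a function of the values at $op_K(v)$ and the tables of the copies from which $v$ is reachable.

**Proof:** Evaluate $v$ recursively from sources, stopping at nodes of $op_K(v)$. It suffices to show that the recursion meets no other node of $N\setminus D$.

Otherwise there is a chain of sources from $N\setminus D$ to $v$ that avoids $op_K(v)$. Replace each link by its descending path. The interior nodes of a path ending at $t$ come after $t$ in a block. Since $t\notin op_K(v)$, they too lie outside $op_K(v)$. The concatenation contains a leak, contrary to (a). □

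THEOREM 5.1

1. For any $K$ and $L$, condition (a) holds iff every $P\in\mathcal M(L)$ obeys the two-point inequalities of $K$.
2. If $(K,L)$ is regular, then $\mathcal M(L)\subseteq\mathcal M(K)$ iff (a) and (b) hold. This can be decided in polynomial time. If inclusion fails, it fails for a distribution with at most $2n+1$ states per variable.

**Proof:** 1. A leak yields a violation, as in Lemma 5.1. Conversely, assume (a), fix $v\in D$ and order the blocks as in Lemma 5.2. Let $y,y'$ agree on $op_K(v)$ and differ at $v$. No choice of tables produces both $y_D$ from $y_{N\setminus D}$ and $y'_D$ from $y'_{N\setminus D}$. Lemma 3.1 gives the inequality.

2. Necessity is Lemma 5.1. For sufficiency, take $P\in\mathcal M(L)$. If the ordering is common, blocks contain only copies of hidden nodes. If $K$ is nested, the intersections of a block with the sets $op_K(v)$, $v\in D$, form a chain, since no node of $N\setminus D$ lies in a block. In either case one ordering of each block satisfies the hypothesis of Lemma 5.2 for all $v\in D$ at once.

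Using (b), store the table of each copy in a hidden node of $K$ that is a parent of all nodes of $D$ reachable from the copy. By Lemma 5.2, each observed node can compute its simulator's output from its parents in $K$. The hidden variables are independent and finite. Lemma 3.1 now gives $P\in\mathcal M(K)$.

Each unfolding has at most $n|V|$ nodes, and both conditions are checked by reachability tests. The bound on the states comes from Lemma 4.1. □

For a regular pair with $K$ quasi-Markovian, a model $\mathcal M(L)$ that obeys the two-point inequalities of $K$ therefore obeys all constraints of $K$, for all finite state spaces. This extends the theorems of Wood and Spekkens (2015) and Pearl and Cavalcanti (2021) beyond Bell experiments.

REMARK 5.1 Without monotonicity, (b) need not be necessary. Let $K$ have the arrow $a\to b$ and two hidden nodes, with children $\{a,c\}$ and $\{b,c\}$. The first can carry $X_a$, and the second a table for $X_b$ given $X_a$. Then $c$ knows both values, so $K$ generates every distribution. Yet the complete DAG with ordering $a,b,c$ violates (b). ◊

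The other assumption cannot be dropped either.

THEOREM 5.2 There are a quasi-Markovian $K$ and a directed tree $L$ without hidden nodes, over six observed nodes, such that (a) and (b) hold but $\mathcal M(L)\not\subseteq\mathcal M(K)$.

**Proof:** Let $L$ be $x\leftarrow a\leftarrow b\to c\to z$ together with $b\to t$. Let $K$ have the ordering $x,z,b,a,c,t$, the districts $\{x\}$, $\{z\}$ and $D=\{a,b,c,t\}$, and these observed parents:

| node | $x$ | $z$ | $b$ | $a$ | $c$ | $t$ |
|---|---|---|---|---|---|---|
| $op_K$ | none | $x$ | $x,z$ | $x,b$ | $z,b$ | $a,c$ |

The nodes $x,z$ have all their predecessors as parents, so their districts have no leak. The part of $L^D$ from which $D$ is reachable is $x\to a-b-c\leftarrow z$ with $b\to t$. It has no leak either.

*The distribution.* Put $m=1901$, let $q$ be large and write $[q]=\{1,\dots,q\}$. A vector $\xi\in[q]^m$ *fits* a pair $(i,r)\in[m]\times[q]$ if $\xi_i=r$. Let $X_b=X_t$ be a uniform pair, and let $X_a,X_c$ be independent uniform vectors fitting it. Let $X_x$ be a uniform subset of $[q]^m$ containing $X_a$, and $X_z$ one containing $X_c$. Given the two subsets, $(X_a,X_b,X_c)$ is uniform on the possible triples.

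Suppose $K$ generates this distribution. Regard $f_a,f_c,f_t$ as random functions of the observed parents.

*An experiment.* Independently of these functions, choose a uniform 20-element set $I\subseteq[m]$, a uniform $i\in I$ and a uniform vector $\xi$. Let $\zeta$ equal $\xi$ on $I$ and be uniform elsewhere. Put $\beta=(i,\xi_i)$. Let $S$ consist of $\xi$ and six independent uniform vectors fitting $\beta$. Define $T$ from $\zeta$ in the same way. Put
$$U=\Pr\big(f_a(S,\beta)=\xi\mid f,\xi,\beta\big),\qquad W=\Pr\big(f_c(T,\beta)=\zeta\mid f,\zeta,\beta\big),$$
where $f=(f_a,f_c,f_t)$. Let $J$ be the indicator of $f_t(\xi,\zeta)=\beta$. Below, $o(1)$ refers to $q\to\infty$.

With probability $1-o(1)$, exactly $20+6$ triples are possible given the subsets $S$ and $\{\zeta\}$. One of them is $(\xi,\beta,\zeta)$. Lemma 2.1 gives $\mathbb E[UJ]\ge 1/26-o(1)$, and symmetrically $\mathbb E[WJ]\ge1/26-o(1)$. Given $f,I,\xi,\zeta$, the index $i$ is uniform on $I$, so $\mathbb E J\le1/20$.

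Now condition on $f$ and $\beta$. By symmetry among the seven vectors, the mean of $U$ is at most $1/7+o(1)$. Put $\bar U=\mathbb E[U\mid I,\xi_I]$, and define $\bar W$ likewise.

Generate $I\setminus\{i\}$ as a uniform class of a uniform partition of $[m]\setminus\{i\}$ into 100 classes of size 19. For a fixed partition, the centred conditional expectations of $U$ given the coordinates in each class are its projections onto orthogonal subspaces. Their variances therefore sum to at most $\operatorname{Var}U\le1/4$. It follows that
$$\mathbb E\bar U^2\le \tfrac1{49}+\tfrac1{400}+o(1),$$
and the same holds for $\bar W$. The vectors $\xi,\zeta$ are independent given $I,\xi_I$. Hence $\mathbb E[UW]=\mathbb E[\bar U\bar W]$ obeys this bound too.

Since $U,W\in[0,1]$, we have $(U+W)J\le J+UW$. Taking expectations gives
$$\tfrac1{13}\le\tfrac1{20}+\tfrac1{49}+\tfrac1{400}+o(1).$$
The left side exceeds $0.076$, while the constants on the right sum to less than $0.073$. This is a contradiction for large $q$. □

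## 6 Meek's conjecture with hidden variables

Consider four *legal operations* on normal networks.

- **Adding.** Add an isolated hidden node, or an arrow into an observed node that creates no directed cycle.
- **Merging.** Replace two hidden nodes by one having all their children.
- **Recomputing.** Delete an arrow $u\to v$ between observed nodes, provided $pa(u)\subseteq pa(v)$.
- **Splitting.** Let $O\subseteq N$, let $H$ be the set of hidden parents of $O$, and let $F$ be the set of children of $H$ outside $O$. Provided $O\cup op(O)\subseteq op(v)$ for all $v\in F$, delete the arrows from $H$ to $F$ and add a new hidden node with children $F$.

Recomputing reverses an operation of Henson et al. (2014). Splitting is a variant of rules of Evans (2016) and Ansanelli et al. (2025). Our contribution here is completeness.

OBSERVATION 6.1 A legal operation can only enlarge the model.

**Proof:** This is clear for adding and merging. For recomputing, $v$ can evaluate the equation of $u$. For splitting, write
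$$p(x_H)\prod_{c\in O}p_c=q(x_{O\cup op(O)})\,r(x_H\mid x_{O\cup op(O)}),$$
where $q$ is the sum of the left side over $x_H$. After the operation, $H$ and $O$ still contribute the factor $q$. Let the new hidden node carry a table of draws from $r$. All nodes of $F$ look up the same entry and use it in place of $x_H$. The observed distribution is unchanged. □

THEOREM 6.1 Let $K,L$ be normal networks with a common ordering, and let $K$ be monotone. Then $\mathcal M(L)\subseteq\mathcal M(K)$ iff $K$ can be obtained from $L$, up to the names of hidden nodes, by legal operations. Polynomially many operations suffice.

**Proof:** One direction is Observation 6.1. For the other, Lemma 5.1 gives (a) and (b).

Under the present assumptions, $C_j$ is the component of $v_j$ in the graph formed by the arrows from hidden nodes into $A_j$. Hence, for $i<j$, the set $C_i$ is contained in $C_j$ or disjoint from it. Put
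$$O_j=C_j\cap N,\qquad \partial_j=O_j\cup op_L(O_j),$$
and let $F_j$ be the set of children of $B_j$ in $L$ that come after $v_j$. If $v_l\in F_j$, then $C_j\subseteq C_l$. A block created at step $j$ is connected by lines and receives an arrow from every node of $\partial_j$.

Call $j$ *closing* if there is an $m>j$ with $C_m\supseteq C_j$ and, for the least such $m$, the nodes $v_j,v_m$ lie in different districts of $K$.

*Stage 1.* For each closing $j$ in increasing order, add all arrows from $\partial_j$ to $F_j$, and split with $O=O_j$.

This is legal. An earlier split at $i$ affects the parents of $O_j$ only if $F_i$ meets $O_j$. In that case $C_i\subseteq C_j$, so $\partial_i\subseteq\partial_j$ and $F_i\subseteq O_j\cup F_j$. Thus the current observed parents of $O_j$ lie in $\partial_j$, and the set $F$ of the split lies in $F_j$.

Call the resulting network $G$. It has two properties.

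**I.** *If $u\to v_l$ is an arrow of $G$ with $u\in N$ and $v_l\in D$, then $L^D$ has a descending path from $u$ to $v_l$ whose interior consists of copies of hidden nodes.*

This is clear for arrows of $L$. Suppose the arrow was added at the closing index $j$, with $m$ as above. Then $m\le l$, and one of $v_j,v_m$ lies outside $D$. So there is an outer step $i<l$ with $C_i\supseteq C_j$. Take the last one. The copies of $B_j$ current at step $l$ belong to its block. One of them is a parent of $v_l$, and $u\in\partial_j\subseteq\partial_i$ has an arrow into the block.

**II.** *The children of a hidden node $h$ of $G$ lie in one district $D$, and are all reachable in $L^D$ from one copy of a hidden node.*

Let $v_i$ be the first child of $h$, and let $v_l$ be any child. Then $C_i\subseteq C_l$, because both sets contain $h$ if $h$ is a node of $L$, and both contain $C_j$ if $h$ was created at $j$.

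Consider the indices $m\in[i,l]$ with $C_m\supseteq C_i$. Their sets $C_m$ form a chain. None of them before $l$ is closing, since its split would have deleted $h\to v_l$. So all these $v_m$ lie in the district $D$ of $v_i$. Consequently, the copies of $B_i$ current at step $i$ are still current at step $l$.

If $h$ is a node of $L$, its current copy is thus a parent of every child of $h$. If $h$ was created at $j$, the proof of I shows that the current copies of $B_j$ lie in one block. Each child of $h$ has a parent among them. This proves II.

*Stage 2.* Treat the observed nodes from last to first. Let $v\in D$ be the current node. While $v$ has an observed parent outside $op_K(v)$, let $u$ be the latest such parent. Add arrows from all parents of $u$ to $v$, and delete $u\to v$ by recomputing. This ends after at most $n$ rounds.

The parents of $u$ are still those it had in $G$. We claim that every parent of $v$ always starts a directed path of $G$ to $v$ with interior in $D\setminus op_K(v)$. This holds initially. If it holds for the chosen $u$, property I gives a descending path from $u$ to $v$ avoiding $op_K(v)$. By (a), $u\in D$, so the claim survives the round.

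*Stage 3.* Now all observed parents of each $v$ lie in $op_K(v)$. By the claim and properties I and II, the children of each hidden node lie in one district and are reachable from one copy of a hidden node. By (b), they have a common hidden parent in $K$. Assign each hidden node to such a parent, and assign childless hidden nodes arbitrarily. Merge the nodes with the same assignment, then add the missing hidden nodes and arrows of $K$.

Each stage uses polynomially many operations. □

## 7 Conclusion

For regular pairs, inclusion of the full models, with all their inequality constraints, reduces to reachability in the unfoldings. For monotone $K$ and a common ordering, it is also generated by four operations. In particular, inclusion and equivalence of quasi-Markovian networks with a common ordering are decidable in polynomial time.

The general problem is not solved here. Condition (a) is always necessary, but Remark 5.1 and Theorem 5.2 show that the criterion fails when either assumption is dropped. The next case is a quasi-Markovian $K$ with an arbitrary $L$. A criterion for it must account for the obstruction of Theorem 5.2.

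## References

M. M. Ansanelli, E. Wolfe, R. W. Spekkens (2025). The observational partial order of causal structures with latent variables. arXiv:2502.07891.

D. M. Chickering (2002). Optimal structure identification with greedy search. *Journal of Machine Learning Research* 3, 507–554.

R. J. Evans (2016). Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics* 43, 625–648.

R. J. Evans (2023). Latent-free equivalent mDAGs. arXiv:2209.06534.

J. Henson, R. Lal, M. F. Pusey (2014). Theory-independent limits on correlations from generalized Bayesian networks. *New Journal of Physics* 16, 113043.

T. Kočka, R. R. Bouckaert, M. Studený (2001). On characterizing inclusion of Bayesian networks. *Proceedings of UAI 17*, 261–268. arXiv:1301.2282.

J. Pearl (1995). On the testability of causal models with latent and instrumental variables. *Proceedings of UAI 11*, 435–443.

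J. C. Pearl, E. G. Cavalcanti (2021). Classical causal models cannot faithfully explain Bell nonlocality or Kochen–Specker contextuality in arbitrary scenarios. *Quantum* 5, 518.

M. C. Sachs, E. E. Gabriel, R. J. Evans, A. Sjölander (2026). Deriving complete constraints in hidden variable models. arXiv:2601.11242.

B. Steudel, N. Ay (2015). Information-theoretic inference of common ancestors. *Entropy* 17, 2304–2327.

J. Tian, J. Pearl (2002). On the testable implications of causal models with hidden variables. *Proceedings of UAI 18*, 519–527.

C. J. Wood, R. W. Spekkens (2015). The lesson of causal discovery algorithms for quantum correlations. *New Journal of Physics* 17, 033002.
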